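# Crowd Vetting Without a Majority: Tight Bounds When Hidden Adversaries Outnumber the Legitimate Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crowd vetting detects a Sybil attack by combining a robot's noisy observations with the opinions of its neighbors. Its known guarantee requires legitimate common neighbors to outnumber hidden adversaries, which lie but cannot be detected physically. We remove this requirement and determine what the crowd is then worth. We assume simultaneous messages and independent, private observations of known quality $\varepsilon\le1/3$. Suppose a robot has $d$ neighbors, shares at least $\lambda$ legitimate neighbors with each, and on its own misjudges a neighbor with probability at most $q$. One exchange of opinions makes its whole trust vector correct except with probability $O(dq/\lambda)$, however many of the remaining neighbors are hidden adversaries. For $d\ge2\lambda+2$ we construct graphs on which this is optimal up to a constant factor. On complete graphs with $n\ge3l$ robots, of which between $l$ and $3l$ are legitimate and $l\ge C\sqrt{n\ln n}$, we find the optimal failure probability up to a constant factor, both for one robot and for the whole team. With $n/l$, $\varepsilon$ and a small failure probability fixed, one robot needs a constant number of rounds and the team needs $\Theta(\log n)$.

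## I. Introduction

This paper asks how much a robot can learn from its neighbors when most of the neighbors that look genuine are lying. In a Sybil attack, an adversary transmits under many false identities. Wireless signals carry noisy evidence of this, and Mallmann-Trenn, Cavorsi and Gil [1] showed that robots can shorten detection by pooling it. Their algorithm, *FindSpoofedRobots*, takes a majority vote among the common neighbors that appear genuine.

Hidden adversaries also appear genuine, so they take part in the vote. Let $\tau$ be the least margin by which legitimate common neighbors outnumber hidden ones. For $\tau>0$, [1] obtains failure probability $\delta$ after
$$O\Big(\frac1{\varepsilon^2}\Big[\frac{\log (n/(\delta\varepsilon))}{\tau}+\log\frac{2d_L}{\tau}\Big]\Big)\tag{1}$$
rounds, where $d_L$ is the largest degree of a legitimate robot. It also argues that $\tau>0$ is necessary. A robot can always ignore its $d$ neighbors' opinions and observe for order $\varepsilon^{-2}\log(d/\delta)$ rounds, as the *Baseline* algorithm does. The question is therefore whether opinions can still save time once the majority is lost.

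We show that they can. A liar can win the vote on one neighbor, but doing so creates a dispute, and the robot can settle that dispute itself and dismiss the liar. Only a few disputes are then possible.

### A. Contributions

Under the assumptions of Section III, we prove the following.

1. **No majority is needed.** With the messages of [1], a given robot fails with probability $O(dq/\lambda)$ (Theorem 1). For fixed $\delta$, this recovers the second term of (1), with the margin $\tau$ replaced by the number $\lambda$ of legitimate common neighbors.
2. **This is optimal on general graphs.** For $d\ge2\lambda+2$, a matching lower bound holds even with unlimited communication (Theorem 2). It determines the number of rounds, including the leading constant.
3. **Complete graphs obey a different law.** When the legitimate robots are sufficiently numerous, we give matching bounds for one robot and for the team (Theorem 3). Without a majority, the team as a whole cannot finish in a constant number of rounds.
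4. **Eavesdropping is affordable.** On general graphs, an adversary that sees each observation as it is made costs asymptotically at most a factor of two in rounds (Theorem 4). One that knows future observations can make the crowd useless (Observation 1).

## II. Related Work

The closest work is [1]. Its lower bound covers only algorithms that share no opinions. Later work treats moving robots [2] and directed graphs [3], in models where the physical observations can detect every malicious robot. See [4] for a survey.

In corruption detection [5], vertices report on their neighbors, and almost all vertices of an expander can be classified if the truthful ones form a majority. Alweiss [6] treats noisy reports. Our team lower bound uses uninformative robots in the spirit of his "obscured" vertices.

Adversarial majorities are allowed in semi-verified crowdsourcing [7], [8]. There, randomly assigned raters and a few trusted evaluations give an approximately correct answer. We require every entry to be correct, on an arbitrary graph, with a verifier as noisy as the raters.

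Two ingredients are borrowed. Settling disputed items and dismissing those who were wrong is familiar from the halving algorithm [9], learning with abstentions [10], and collaborative scoring [11], [12]. Randomizing a selection so that it barely depends on any one data point comes from differential privacy [13] and its use in adaptive data analysis [14]. To our knowledge, no earlier work gives a speedup, or a tight bound, for crowd vetting under a hidden majority.

## III. Problem Formulation

As in [1], the robots are the $n$ vertices of an undirected graph. They are partitioned into legitimate robots $L$, hidden adversaries $A_{hid}$, and detectable (spoofed or spawning) robots $S$. The *label* of robot $j$ is $x_j=-1$ if $j\in S$, and $x_j=1$ otherwise. We do not count a robot as its own neighbor.

**Definition 1 (Witness).** Let $j$ be a neighbor of $i\in L$. A *witness* of $j$ for $i$ is a legitimate robot, other than $i$ and $j$, adjacent to both.

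A margin of $\tau$ gives at least $\tau-2$ witnesses. Conversely, there can be many witnesses while $\tau$ is arbitrarily negative.

**Definition 2 (Correct trust vector).** A trust vector is *correct* if it trusts every legitimate neighbor and rejects every detectable neighbor.

Our algorithms recover every neighbor's label. Our lower bounds require only Definition 2. As in [1], identifying the hidden adversaries is not part of the task.

### A. Model of Threat Detection

In observation round $t$, robot $i$ obtains $X_j^t(i)\in[0,1]$ for each neighbor $j$.

**Assumption 1 (Observations).** The observations are independent, with laws fixed in advance. Their means are at least $1/2+\varepsilon$ if $x_j=1$ and at most $1/2-\varepsilon$ if $x_j=-1$. The robots know $\varepsilon\in(0,1/3]$.

**Assumption 2 (Adversary).** Malicious robots may collude. They know the graph, the partition, the algorithm and all earlier messages. They do not see the observations or coins of legitimate robots, and the messages of a round are simultaneous.

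Robot $i$ turns each observation $X$ into a random sign that equals $1$ with probability $X$. Let $Y_{i,j}$ be the sum of its $r$ signs for neighbor $j$. Let $Z$ be a sum of $r$ independent signs, each equal to $1$ with probability $1/2+\varepsilon$. The variables $x_jY_{i,j}$ are independent, and each stochastically dominates $Z$. We set $\operatorname{sgn}(0)=1$ and
$$q=\mathbb P[Z\le0],\qquad \kappa=\frac{1+2\varepsilon}{1-2\varepsilon}\le5,\qquad I=-\tfrac12\ln(1-4\varepsilon^2)\ge2\varepsilon^2 .$$
The Chernoff bound gives $q\le e^{-rI}$. For fixed $\varepsilon$, Cramér's theorem gives $\ln(1/q)\sim rI$ as $r\to\infty$.

**Problem 1.** Find the least worst-case probability of an incorrect trust vector after $r$ observation rounds.

Our algorithms use one additional round to exchange messages. Our lower bounds allow the robots to know the graph and to exchange any number of messages at any time, with observations collected only in the $r$ observation rounds.

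## IV. Algorithms

Both algorithms examine the neighbors in a fixed order and maintain a set $A$ of robots whose reports still count. They trust $j$ exactly when the estimate $\hat x_j$ equals $1$.

**Algorithm 1: AuditWitnesses at robot $i$** (input: $r,\lambda$)

1. Observe for $r$ rounds. Broadcast the vote $\operatorname{sgn}(Y_{i,j})$ for each neighbor $j$. Ignore missing or malformed votes from others.
2. Let $A$ be the set of neighbors, and let $m\ge0$ be the least integer with $\kappa^m\ge\lambda$.
3. For each neighbor $j$:
   - (a) Among the votes on $j$ by members of $A$, let $\sigma$ be the more frequent value ($1$ if tied). Let $\mu$ be the number of votes for $-\sigma$.
   - (b) If $\mu\ge\lambda/2$, call $j$ *disputed* and set $\hat x_j=\operatorname{sgn}(Y_{i,j})$. Otherwise set $\hat x_j=\operatorname{sgn}(Y_{i,j}+2m\sigma)$.
   - (c) With probability $\min\{1,2^{\mu-\lambda/2}\}$, *audit* $j$: remove from $A$ every robot that voted $-\hat x_j$.

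The second algorithm is for the complete graph with at least $l$ legitimate robots.

**Algorithm 2: CalibrateThresholds at robot $i$** (input: $r,l$)

1. Observe for $r$ rounds. Broadcast all sums $Y_{i,j}$, with $Y_{i,i}=r$. Write $Y_{k,j}$ for the value reported by $k$, reading invalid reports as $0$.
2. Let $A$ be the set of all other robots.
3. For each $j\ne i$:
   - (a) Put $N=|A|$. Choose a sign $\sigma$ such that at most $N/2$ members $k$ of $A$ have $\sigma Y_{k,j}<0$. Put $w(z)=|\{k\in A:\sigma Y_{k,j}<-z\}|$.
   - (b) Let $z$ be the least nonnegative integer with $w(z)\ge\frac12\max\{l,N\kappa^{-z}\}$, or $\infty$ if there is none. Define $\psi(y)=-\sigma$ if $\sigma y<-z$, and $\psi(y)=\sigma$ otherwise.
   - (c) Set $\hat x_j=\psi(Y_{i,j})$. Remove from $A$ every $k$ with $\psi(Y_{k,j})\ne\hat x_j$.

### A. Algorithm Intuition

In Algorithm 1, each dispute removes at least $\lambda/2$ robots. So $i$ relies on its unaided judgment at most $2d/\lambda$ times.

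The difficulty is to keep the witnesses in $A$. Each may cast about $dq$ wrong votes, and $dq$ can be of order $\lambda$. If audits had a sharp threshold, the adversary could stay one vote below it, so that audits occur exactly when a witness errs. The random audit prevents this selection. On undisputed neighbors, the crowd only shifts $i$'s threshold, so strong private evidence can overrule it. This is why we need no condition such as $\lambda\ge\log d$.

On the complete graph, everyone reports on everyone. Overruling the crowd then removes at least half of $A$, so it is needed only a few times. Algorithm 2 exploits this by leaning toward the crowd even in disputes.

## V. Theoretical Analysis

All constants are absolute and have not been optimized. The proofs are in the Appendix.

### A. Trust Analysis

**Theorem 1.** Let $i\in L$ have at most $d$ neighbors, each with at least $\lambda\ge1$ witnesses. For every $r$, Algorithm 1 gives $i$ an incorrect trust vector with probability at most $Cdq/\lambda$.

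The proof shows that conditioning on an audit at most doubles a witness's chance of being wrong. Thus $\lceil\ln(Cd/(\lambda\delta))/I\rceil$ observation rounds suffice. A robot that does not know $\lambda$ can use the input $\lceil Cdq/\delta\rceil$, which is a valid witness count once $r$ reaches this bound.

For example, take the complete graph with $l$ legitimate robots, $10l$ detectable robots and $100l$ hidden adversaries. For fixed $\varepsilon$ and $\delta$, a given robot needs a number of rounds independent of $l$. The corresponding example in [1] has $l/2$ hidden adversaries.

### B. Lower Bound for Every Algorithm

**Theorem 2.** Let $\lambda\ge1$ and $d\ge2\lambda+2$. There is a graph such that every algorithm, on some instance satisfying the hypotheses of Theorem 1, fails at $i$ with probability at least
$$1-\exp\big(-dq/(16\lambda)\big).$$

The graph forces order $d/\lambda$ independent disputes. Its instances even have $\tau\ge1$. So for given $d$ and $\lambda$, an arbitrary hidden majority is only a constant factor worse than a legitimate margin of one.

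**Corollary 1.** For $d\ge2\lambda+2$, the optimal failure probability of a given robot is $\Theta(\min\{1,dq/\lambda\})$. For fixed $\varepsilon$ and $\delta\le1/2$, as $d/(\lambda\delta)\to\infty$, the optimal number of observation rounds is
$$(1+o(1))\,\frac{\ln(d/(\lambda\delta))}{I}.$$

This follows from Theorems 1 and 2 and $\ln(1/q)\sim rI$.

### C. The Complete Graph

For $R>0$, define
$$\Phi(R)=\mathbb E\big[\min\{1,R\kappa^{-Z}\}\big].$$
Here $q\le\Phi(1)\le2q$, and $\Phi(R)\le R\,\Phi(1)$ for $R\ge1$ (Lemma 2).

**Theorem 3.** There is a constant $C_0$ with the following property. Let $n\ge3l$ and $l^2\ge C_0n\ln n$, and put $K=n/l$. Over instances on the complete graph with $l\le|L|\le3l$:

- (a) the optimal failure probability of a given legitimate robot is $\Theta(\Phi(K))$;
- (b) the optimal probability that some legitimate robot fails is $\Theta(\min\{1,l\,\Phi(K)\})$.

Algorithm 2 attains both bounds.

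The upper bound charges each possible error to a decrease in $\Phi(2\kappa|A|/l)$. The lower bound uses order $K$ factions, each disputing a different robot.

To translate this into rounds, fix $\varepsilon$ and a sufficiently small $\delta$, and put $D=2\varepsilon\ln\kappa$. By the law of large numbers, $(Z\ln\kappa)/r\to D$ in probability. So as $K\to\infty$, a given robot needs $(1+o(1))\ln K/D$ rounds, against $(1+o(1))\ln K/I$ on the worst graph with $d/\lambda=K$. The ratio $D/I$ tends to $4$ as $\varepsilon\to0$.

If instead $K$ is fixed and $l\to\infty$, a given robot needs $O(1)$ rounds, while the team needs $(1+o(1))\ln l/I$. A legitimate majority therefore matters when all robots must be correct together.

### D. Necessity of the Assumptions

Assumption 2 can be weakened considerably.

**Theorem 4.** Take the setting of Theorem 1, with $K=d/\lambda$ and $\delta\in(0,1)$. Suppose the adversary learns every observation and coin when it is produced, and speaks last in each round. Failure probability $\delta$ at robot $i$ is achievable in
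$$\frac{2\ln(K/\delta)+\ln\ln(4K)+O(1)}{I}$$
observation rounds.

Some restriction on the adversary is unavoidable.

**Observation 1.** Let $d\ge2\lambda+2$. If the adversary knows all of $i$'s observations in advance, every algorithm fails on some instance of Theorem 1 with probability at least $\frac12\big(1-e^{-(d-2\lambda-2)q/2}\big)$.

For $d\ge4\lambda+4$, this is within a constant factor of the Baseline's bound $\min\{1,dq\}$.

## VI. Conclusion

Crowd vetting remains useful under a hidden majority. On general graphs, $\lambda$ witnesses divide a given robot's failure bound $dq$ by order $\lambda$, and in the worst case by no more. On the complete graphs of Theorem 3, the function $\Phi$ describes both individual and team failure. We leave open the optimal team failure probability on general graphs, and whether the factor of two in Theorem 4 can be reduced.

## Appendix

### A. Proofs

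The upper bounds use an *ideal run*. It has the same reports and coins as the real run, but uses $x_j$ in place of $\hat x_j$ when removing robots. The two runs agree up to and including the first wrong estimate, so it suffices to bound the probability of a wrong estimate in the ideal run.

Under Assumption 2, the malicious reports are independent of the legitimate robots' observations and coins, and we condition on them. The sets and thresholds of the ideal run are independent of $i$'s own sums.

In the lower bounds, observations are Bernoulli with means exactly $1/2\pm\varepsilon$. A malicious robot *simulates* by running the legitimate algorithm on fabricated observations.

**Proof of Theorem 1.** We may assume $dq\le\lambda/100$, by taking $C\ge100$. Consider the ideal run. Call $j$ *misleading* if it is undisputed and $\sigma\ne x_j$. We first show that
$$\mathbb P[j\text{ is misleading}]\le(\lambda+2)e^{-\lambda/14}.\tag{2}$$

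Fix a set $W$ of $\lambda$ witnesses of $j$. Put $T=\lfloor5d/\lambda\rfloor$, and let $U$ count the wrong votes of $W$ on the first $T$ audited neighbors (on all of them, if there are fewer). If $j$ is misleading, fewer than $\lambda/2$ members of $A$ vote correctly on it. So more than $\lambda/2$ members of $W$ were removed earlier or vote wrongly on $j$. One of three events must then occur.

*There are more than $T$ audits.* An audit removes at least $\mu$ robots, so at most $4d/\lambda$ audits have $\mu\ge\lambda/4$. The expected number of other audits is at most $d2^{-\lambda/4}$. By Markov's inequality, their number exceeds $d/\lambda$ with probability at most $\lambda2^{-\lambda/4}$.

*We have $U\ge\lambda/4$.* Reveal the legitimate votes and the audit coin one neighbor at a time. Given the past, the votes on the current neighbor are independent, and each is wrong with probability at most $q$.

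Flipping one vote changes $\mu$ by at most $1$, and hence changes the audit probability by a factor of at most $2$. By Bayes' rule, given the past, all other current votes and the occurrence of an audit, a legitimate vote is wrong with probability at most $2q$. Revealing the votes of $W$ one by one, their number $U'$ of current errors satisfies
$$\mathbb E[2^{U'}\mid\text{past, audit}]\le(1+2q)^\lambda .$$
Let $t_s$ be the number of audits among the first $s$ neighbors, capped at $T$, and let $U_s$ be their contribution to $U$. Then $2^{U_s}(1+2q)^{-\lambda t_s}$ is a supermartingale. Hence $\mathbb E[2^U]\le(1+2q)^{\lambda T}\le e^{10dq}$, and
$$\mathbb P[U\ge\lambda/4]\le2^{-\lambda/4}e^{10dq}.$$

*At least $\lambda/4$ members of $W$ vote wrongly on $j$.* This has probability at most $2^{-\lambda/4}(1+q)^\lambda\le2^{-\lambda/4}e^{dq}$.

Since $10dq\le\lambda/10$ and $\frac{\ln2}4-\frac1{10}>\frac1{14}$, the three bounds give (2).

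Now condition on the sets and thresholds of the ideal run. There are at most $2d/\lambda$ disputed neighbors, each misjudged with probability at most $q$. By Lemma 1, a neighbor that is neither disputed nor misleading is misjudged with probability at most $\mathbb P[Z\le-2m]\le q/\lambda$. A misleading one is misjudged with probability at most $\mathbb P[Z\le2m]\le(1+25\lambda^2)q$, because $\kappa^m\le5\lambda$. The total is at most
$$\frac{dq}{\lambda}\Big[3+\lambda(\lambda+2)(1+25\lambda^2)e^{-\lambda/14}\Big].$$
The bracket is bounded, and tends to $3$ as $\lambda\to\infty$. ∎

**Proof of Theorem 2.** Put $\nu=\lfloor d/(2\lambda+2)\rfloor\ge d/(8\lambda)$. Join $i$ to every vertex of $\nu$ disjoint cliques. Clique $g$ has two halves $V_g^+$ and $V_g^-$ of size $\lambda+1$, and a *target* $t_g\in V_g^+$. Each $y\in\{\pm1\}^\nu$ defines an instance in which $i$ is legitimate:

- If $y_g=1$, then $V_g^+$ is legitimate and $V_g^-$ is hidden.
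- If $y_g=-1$, then $V_g^-$ is legitimate, $t_g$ is detectable, and the rest of $V_g^+$ is hidden.

Every neighbor of $i$ has at least $\lambda$ witnesses, and a correct trust vector at $i$ determines $y$.

Malicious members of $V_g^+$ simulate as if all labels were $1$. Malicious members of $V_g^-$ simulate as if only $t_g$ had label $-1$. These are also the laws they would observe if legitimate. Thus all inputs to the execution, except $i$'s observations of the targets, have a joint law that does not depend on $y$.

Let $y$ be uniform. The most likely value of $y$ given all inputs is the coordinatewise majority of $i$'s observations. Its coordinates err independently, each with probability $\mathbb P[Z<0]+\frac12\mathbb P[Z=0]\ge q/2$. So the average failure probability is at least $1-(1-q/2)^\nu\ge1-e^{-dq/(16\lambda)}$. ∎

**Proof of Theorem 3, upper bounds.** Part (b) follows from (a) by a union bound. For (a), put $\phi=\Phi(K)$. We may assume that $\phi$ is below a small absolute constant. Put $\Psi(N)=\Phi(2\kappa N/l)$, so that $\Psi(n)\le2\kappa\phi\le1/2$. We use Lemma 2 and its function $\gamma$ throughout.

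*Step 1: the cost of a finite threshold.* Consider a step of the ideal run with $z<\infty$. Write $w=w(z)$ and $R=N/w$, and let $N'$ be the new size of $A$. Then
$$l/2\le w\le N/2,\qquad R/2\le\kappa^z\le\kappa R/2.\tag{3}$$
Only the last inequality needs comment. It is immediate for $z=0$. For $z\ge1$ we have $w(z-1)\ge w\ge l/2$, so minimality of $z$ forces $w\le w(z-1)<N\kappa^{1-z}/2$.

The test $\psi$ errs on a value $y$ exactly when $x_jy\le u_j$. Here $u_j=-z-1$ if $\sigma=x_j$, and $u_j=z$ otherwise. Put $p_j=\mathbb P[Z\le u_j]$. We claim that
$$p_j\le8\kappa^3\big(\Psi(N)-\Psi(N')\big).\tag{4}$$

Suppose $\sigma=x_j$. Then $N'=N-w\ge N/2$ and $p_j=\gamma(\kappa^z)\kappa^{-z}\le2\gamma(\kappa^z)w/N$. By (3), $\kappa^z\le2\kappa N'/l$. Lemma 2(c) gives
$$\Psi(N)-\Psi(N')=\int_{2\kappa N'/l}^{2\kappa N/l}\gamma(s)\frac{ds}s\ge\frac{\gamma(\kappa^z)}{2\kappa^2}\ln\frac N{N'}\ge\frac{\gamma(\kappa^z)\,w}{2\kappa^2N},$$
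which proves (4) in this case.

Suppose $\sigma\ne x_j$. Then $N'=w$ and $p_j\le\Phi(\kappa^z)\le\kappa\Phi(R)$. Since $R\ge2$, we have $\Phi(1/2)=\Phi(2)/2\le\Phi(R)/2$. Hence
$$\Phi(R)\le2\big(\Phi(R)-\Phi(\tfrac12)\big)=2\ln(2R)\int_0^1\gamma\big(\tfrac12(2R)^t\big)\,dt .$$
On the other hand,
$$\Psi(N)-\Psi(N')=\ln R\int_0^1\gamma\big(2\kappa wR^t/l\big)\,dt .$$
Now $\ln(2R)\le2\ln R$ and $\frac12(2R)^t\le R^t\le2\kappa wR^t/l$. Lemma 2(c) gives $\Phi(R)\le8\kappa^2(\Psi(N)-\Psi(N'))$, which proves (4).

Summing (4) over the steps with finite threshold,
$$\sum_jp_j\le8\kappa^3\Psi(n)\le16\kappa^4\phi\le10^4\phi.\tag{5}$$
Each such step removes at least $l/2$ robots, so there are at most $2K$ of them.

*Step 2: legitimate reports are typical.* Fix a set $W$ of $l-1$ legitimate robots other than $i$, and put $s_0=2+2\ln(2n)$. Let $\mathcal E$ be the event that, for all $j\ne i$ and all integers $u$,
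$$|\{k\in W:x_jY_{k,j}\le u\}|\le s_0+el\,\mathbb P[Z\le u]/\sqrt\phi .$$
A violation with count $s$ has $s>s_0$ and $\mathbb P[Z\le u]<s\sqrt\phi/(el)$. For given $j$ and $s$, take the largest $u$ satisfying the latter inequality. The count at this $u$ reaches $s$ with probability at most $\binom ls(s\sqrt\phi/(el))^s\le\phi^{s/2}$. Therefore
$$\mathbb P[\mathcal E^c]\le n\sum_{s>s_0}\phi^{s/2}\le2n\phi^{s_0/2}\le\phi .$$

*Step 3: on $\mathcal E$, infinite thresholds are safe.* A step with $z=\infty$ and $\sigma=x_j$ makes no error and removes nobody. Suppose $j$ is the first step with $z=\infty$ and $\sigma\ne x_j$. By $\mathcal E$ and (5), at most $2Ks_0+10^4el\sqrt\phi$ members of $W$ were removed earlier.

Put $z_0=\lceil\log_\kappa K\rceil$. Then $\mathbb P[Z\le z_0]\le\Phi(\kappa K)\le5\phi$. So at most $s_0+5el\sqrt\phi$ members of $W$ have $x_jY_{k,j}\le z_0$. All remaining members are counted by $w(z_0)$, so
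$$w(z_0)\ge l-1-(2K+1)s_0-(10^4+5)el\sqrt\phi\ge l/2 .$$
The last inequality holds because $\phi$ is small and $l\ge C_0K\ln n$. Since also $N\kappa^{-z_0}\le l$, the value $z_0$ qualifies in step 3(b) of the algorithm. This contradicts $z=\infty$.

The event $\mathcal E$ and the thresholds are independent of $i$'s sums. Hence $i$ fails with probability at most $\phi+10^4\phi$. ∎

**Proof of Theorem 3, lower bounds.** Put $\nu=\lfloor K/3\rfloor$. Then $K/6\le\nu\le l$, and we may assume $l\ge9$.

*The instances.* There are *types* $0,\dots,\nu$. Take $l$ *anchors* of each type, and $\nu l$ *floaters* whose types are chosen below. This uses at most $n$ robots, and the others are silent hidden adversaries. Choose targets $t_1,\dots,t_\nu$ among the anchors of type $0$.

In *world* $g$, the legitimate robots are those of type $g$. If $g\ge1$, the target $t_g$ is detectable. All other robots are hidden. A malicious robot of type $g$ simulates the observations of world $g$. Given the types, the execution therefore has the same law in every world. World $0$ has a failure if a robot of type $0$ rejects a target. World $g\ge1$ has a failure if a robot of type $g$ trusts $t_g$.

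*Marks.* Let $P_g$ be the law of the observations of a floater of type $g$, and put $\Lambda_g=P_g/P_0$ for $g\ge1$. Under $P_0$, the $\Lambda_g$ are independent copies of $\kappa^{-Z}$. Let $\bar\Lambda$ be their average, and put $\eta=\mathbb E_{P_0}\min\{1,\bar\Lambda\}$. We have
$$\min\{1,\bar\Lambda\}\ge1-\prod_g\big(1-\min\{1,\Lambda_g/\nu\}\big).$$
Taking expectations and using $\Phi(1/\nu)=\Phi(\nu)/\nu$,
$$\eta\ge1-(1-\Phi(\nu)/\nu)^\nu\ge\Phi(\nu)/2\ge\Phi(K)/12.\tag{6}$$

Define $Q_g=\eta^{-1}\min\{1,1/\bar\Lambda\}P_g$. The $Q_g$ have equal masses by symmetry, and their average has mass $1$. So they are probability laws, and
$$P_g\ge\eta Q_g,\qquad P_0\ge\frac\eta\nu\sum_{g\ge1}Q_g .$$
We can thus generate a floater's observations as follows. A floater of type $g\ge1$ gets *mark* $g$ with probability $\eta$. A floater of type $0$ gets a uniformly random mark with probability $\eta$. A floater marked $g$ draws from $Q_g$, and an unmarked one draws from the remainder of its law.

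*Part (a).* Let $i$ be a floater, and replace the other floaters by silent hidden adversaries. Let $f_g$ be $i$'s failure probability in world $g$ when it has type $g$. The probability $a_g$ that $i$ trusts $t_g$, given mark $g$, does not depend on its type. Hence
$$f_0+\frac1\nu\sum_{g\ge1}f_g\ge\frac\eta\nu\sum_{g\ge1}\big((1-a_g)+a_g\big)=\eta .$$
So some $f_g$ is at least $\eta/2$, and (6) finishes the proof.

*Part (b).* Give the floaters independent uniform types. Each has mark $g$ with probability $\eta/\nu$. Given all marks, observations and coins, the types remain independent. A floater marked $g$ then has type $0$ with probability $1/(\nu+1)$, and type $g$ otherwise.

Let $B_g$ be the event that some floater is marked $g$, and let $k_g$ be the first such floater. Then
$$b:=\mathbb P[B_g]=1-(1-\eta/\nu)^{\nu l}\ge1-e^{-\eta l}.$$
Let $J$ be the set of $g$ for which $B_g$ holds and $k_g$ rejects $t_g$.

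Call world $g$ *oversized* if more than $2l$ floaters have type $g$. Otherwise it satisfies $l\le|L|\le3l$. Condition on $B_g$ and on the identity and type of $k_g$. The other floaters are independent, with the earlier ones conditioned not to have mark $g$. Each has type $0$ with probability $1/(\nu+1)$, and type $g$ with at most this probability. By the Chernoff bound, each of the worlds $0$ and $g$ is oversized with conditional probability at most $e^{-l/3}$.

Let $F_g$ be the probability that world $g$ has a failure and is not oversized. For $g\ge1$, a failure occurs if $B_g$ holds, $g\notin J$ and $k_g$ has type $g$. So
$$F_g\ge\tfrac12\mathbb P[B_g,\ g\notin J]-be^{-l/3}.$$
World $0$ has a failure if $k_g$ has type $0$ for some $g\in J$. So
$$F_0\ge\mathbb E\Big[1-\big(1-\tfrac1{\nu+1}\big)^{|J|}\Big]-\frac{\nu b}{\nu+1}e^{-l/3}\ge\frac{\mathbb E|J|}{4\nu}-be^{-l/3}.$$
Together these give
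$$F_0+\frac1\nu\sum_{g\ge1}F_g\ge\frac b4-2be^{-l/3}\ge\frac b8 .$$
Some admissible instance therefore has failure probability at least $b/16$. By (6), this is $\Omega(\min\{1,l\,\Phi(K)\})$. ∎

**Proof of Theorem 4.** Suppose first that $\lambda<16K\ln d$, that is, $d<16K^2\ln d$. Since $\ln d\le\sqrt d$, we get $d<(4K)^4$ and hence $d<64K^2\ln(4K)$. The Baseline fails with probability at most $de^{-rI}$, so it meets the stated bound.

Otherwise, put $r=\lceil\ln(40K/\delta)/I\rceil$, so that $Kq\le\delta/40$. Modify Algorithm 1 by observing for $r$ more rounds after the exchange. Decide each disputed neighbor by the sign of its fresh sum, and audit it. Decide each other neighbor as $\sigma$, without an audit.

The ideal run has at most $2K$ disputes, all determined before the fresh observations. They contribute at most $2Kq$ to the failure probability.

Fix $\lambda$ witnesses for each neighbor. If $j$ is misleading, more than half of its fixed witnesses voted wrongly somewhere in a set consisting of $j$ and at most $2K$ other neighbors. There are at most $d^{3K}\le e^{\lambda/4}$ choices of $j$ and this set. For each choice, the witnesses err on the set independently, each with probability at most $3Kq$. Whatever the adversary sends, a misleading neighbor therefore exists with probability at most
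$$e^{\lambda/4}\,2^\lambda(3Kq)^{\lambda/2}\le(12Kq)^{\lambda/4}\le12Kq .$$
Here we used $12Kq\le1/e$ and $\lambda\ge4$. The total is at most $14Kq\le\delta$, after $2r$ observation rounds. ∎

**Proof of Observation 1.** Take a clique consisting of $i$ and two groups of size $\lambda+1$. Add $\nu=d-2\lambda-2$ mutually nonadjacent targets, each joined to the whole clique. Give the targets uniform labels $y$, with positive targets legitimate. Negative targets simulate legitimate ones. A fair coin makes one group legitimate and the other hidden.

The adversary draws $y'$ from the posterior law of $y$ given $i$'s observations, and the hidden group simulates under $y'$. Given $i$'s observations, $y$ and $y'$ are independent and identically distributed. So the coin is independent of the execution together with the two label vectors on which the groups act. Conditional on $y\ne y'$, robot $i$ thus fails with probability at least $1/2$.

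Finally, $y'$ is an estimate of $y$ based on $i$'s observations alone. As in Theorem 2, $\mathbb P[y\ne y']\ge1-e^{-\nu q/2}$. ∎

### B. Auxiliary Claims

Both lemmas use the identity $\mathbb P[Z=z]=\kappa^z\,\mathbb P[Z=-z]$.

**Lemma 1.** For every integer $m\ge0$,
$$\mathbb P[Z\le-2m]\le\kappa^{-m}q,\qquad \mathbb P[Z\le2m]\le(1+\kappa^{2m})q .$$

*Proof.* Binomial coefficients increase toward the middle, so $\mathbb P[Z=z-2]\le\mathbb P[Z=z]/\kappa$ for $z\le0$. Iterating and summing gives the first bound. The identity gives $\mathbb P[0<Z\le2m]\le\kappa^{2m}q$, and hence the second. ∎

**Lemma 2.** Let $\gamma(R)=R\,\Phi'(R)$, where $\Phi'$ is the right derivative.

- (a) $\Phi$ is nondecreasing, $\Phi(R)=R\,\Phi(1/R)$, and $\Phi(aR)\le a\Phi(R)$ for $a\ge1$. Also $\mathbb P[\kappa^Z\le R]\le\Phi(R)$ and $q\le\Phi(1)\le2q$.
- (b) $\gamma(\kappa^z)=\kappa^z\,\mathbb P[Z<-z]$.
- (c) If $0<R\le R'$ and $\Phi(R')\le1/2$, then $\gamma(R)\le2\kappa^2\gamma(R')$.

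*Proof.* Part (a) follows from the definition and from
$$\Phi(R)=\sum_z\min\{\mathbb P[Z=z],\,R\,\mathbb P[Z=-z]\}.$$
Differentiating gives $\Phi'(R)=\mathbb E[\kappa^{-Z};\,\kappa^Z>R]=\mathbb P[\kappa^{-Z}>R]$, which proves (b).

For (c), let $z_R$ be the least integer with the parity of $r$ and $\kappa^{z_R}>R$. Then
$$\gamma(R)=R\kappa^{-z_R}\cdot\mathbb P[Z\ge z_R]\cdot\mathbb E\big[\kappa^{-(Z-z_R)}\mid Z\ge z_R\big].$$
The first factor lies in $[\kappa^{-2},1)$. By (a), the second lies in $[1/2,1]$ at both $R$ and $R'$.

The binomial distribution has a log-concave survival function. So for each integer $t\ge0$, the ratio $\mathbb P[Z\ge z+2t]/\mathbb P[Z\ge z]$ is nonincreasing along integers $z\le r$ with the parity of $r$. The overshoot $Z-z_R$, given $Z\ge z_R$, therefore decreases stochastically as $R$ grows. Hence the third factor is nondecreasing in $R$, and comparing the three factors proves (c). ∎
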